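# LINEAR WAVELET ESTIMATORS CANNOT BE BEATEN IN RANDOM DESIGN REGRESSION WITH PAIRWISE INDEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonparametric regression with a random design and errors of finite variance that are independent of the design. We ask whether the advantages of wavelet thresholding survive when dependence is controlled only for pairs of observations. They do not, even under pairwise independence: in maximal risk, every estimator is dominated up to constants by one linear wavelet estimator, simultaneously over the usual scale of Besov balls. Hence the minimax rate is the linear one and adaptation is impossible. Outside a strip of parameters, this also holds for strictly stationary data. In contrast, pairwise independent errors are harmless when the design is i.i.d.

*Mathematics Subject Classification*: 62G08, 62G20, 62C20.

## 1. Introduction

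We observe $(X_1,Y_1),\dots,(X_n,Y_n)$, where
$$Y_i=f(X_i)+\xi_i, \tag{1}$$
$f:[0,1]\to\mathbb R$ is unknown, and the errors are centered, have finite variance and are independent of the design. An estimator $\widehat f$ is judged by its mean integrated squared error $\mathbb E\|\widehat f-f\|_2^2$.

For exponentially strongly mixing data with exponent $\theta$, Chesneau [7] shows that a doubly thresholded wavelet estimator has risk at most $C(\ln n_\theta/n_\theta)^{2s/(2s+1)}$ over the Besov ball $B^s_{p,r}(H)$, where $n_\theta=n^{\theta/(\theta+1)}$. This estimator keeps two advantages familiar from the independent case [10, 11]. It does not need to know $s$. Also, for $p<2$ and large $\theta$, it beats the rate $n^{-2s_*/(2s_*+1)}$ of linear estimators, where
$$s_*=s-(1/p-1/2)_+ .$$

A feature of [7] is that no Castellana–Leadbetter condition is placed on the joint density of two observations. The moment bounds there involve only two observations at a time. Mixing of the whole process is used once, in the concentration inequality [7, Proposition 3]. This suggests the opposite exchange of assumptions. *If all control beyond pairs is given up, but pairs are exactly independent, can some estimator keep either advantage?*

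Upper bounds for linear estimators under conditions on pairs ("2-mixing") are given by Bosq [4] and by Johannes and Subba Rao [17]. The adaptive results in [1, 3, 8, 12] assume control of more than two observations. Averkamp and Houdré [2] study how heavy tails affect thresholding for independent errors, and Janson [15] shows that pairwise independence does not imply the central limit theorem. We know of no earlier answer to the question above.

We prove that the worst-case risks of any estimator, at $f=0$ and over a Besov ball $B$, satisfy
$$\mathbf R(\widehat f,B)\ge c\,\big(1+n\mathbf R(\widehat f,0)\big)^{-2s_*}.$$
This is the bias–variance trade-off of linear projections, now valid for all estimators.

The difficulty is that the errors are independent of the design, so they cannot know where to imitate a signal. Theorem 2 shows that this obstacle is real. We overcome it with designs that have few possible patterns, and with errors that superpose the signal along many independent copies of the design. With a suitable probability, one copy has the same pattern as the true design.

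Section 2 states the assumptions, Section 3 recalls wavelets and Besov balls, and Section 4 defines two estimators. The results are in Section 5 and their proofs in Section 6.

## 2. Assumptions on the model

- The sequences $(X_i)$ and $(\xi_i)$ are independent of each other.
- The $X_i$ are pairwise independent and uniform on $[0,1]$.
- The $\xi_i$ are pairwise independent and identically distributed, with $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2\le1$.

The observations are then pairwise independent. All their 2-mixing coefficients vanish, and the Castellana–Leadbetter condition holds trivially.

Let $\mathcal P_n$ be the set of laws of $(X_i,\xi_i)_{1\le i\le n}$ with these properties. Let $\mathcal S_n\subset\mathcal P_n$ consist of the restrictions of strictly stationary processes that have these properties on $\mathbb Z$. Given a class $\mathcal C_n$ of laws, we write
$$\mathbf R(\widehat f,f)=\sup_{\mathcal C_n}\mathbb E\|\widehat f-f\|_2^2,\qquad \mathbf R(\widehat f,B)=\sup_{f\in B}\mathbf R(\widehat f,f).$$

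## 3. Wavelet bases and Besov balls

Let $\phi_{j,k},\psi_{j,k}$ ($j\ge\tau$, $0\le k<2^j$) be the scaling functions and wavelets on $[0,1]$ of [9], with $N$ vanishing moments. Their supports have length at most $C2^{-j}$. Put $d_{j,k}=\int f\psi_{j,k}$.

The ball $B=B^s_{p,r}(H)$ consists of the functions $f$ with $\sup|f|\le H$ and
$$|f|_{s,p,r}:=\big\|u^{-s}\omega_N(f,u)_p\big\|_{L^r((0,1),du/u)}\le H,$$
where $\omega_N(f,\cdot)_p$ is the $N$-th modulus of smoothness in $L^p$. We call $B$ *admissible* if its parameters are those of [7]: $r\ge1$, and either $p\ge2$ and $0<s<N$, or $1\le p<2$ and $1/p<s<N$. In the second case $s_*>1/2$.

We need two facts. First, with $q=\min(p,2)$, every $f\in B$ satisfies (see [14, Chapter 9])
$$\sum_k|d_{j,k}|^q\le C2^{-jqs_*},\qquad\text{hence}\qquad \sum_kd_{j,k}^2\le C2^{-2js_*}. \tag{2}$$
Second, for an integer $m$ with $s<m\le N$,
$$\|h\|_p\le A\ \text{ and }\ \|h^{(m)}\|_p\le A\lambda^m\quad\Longrightarrow\quad |h|_{s,p,r}\le CA\lambda^s, \tag{3}$$
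because then $\omega_N(h,u)_p\le CA\min(1,(\lambda u)^m)$.

## 4. Estimators

For $j\ge\tau$, the linear estimator is
$$\widehat f^{\rm lin}_j=\sum_{k=0}^{2^j-1}\Big(\frac1n\sum_{i=1}^nY_i\phi_{j,k}(X_i)\Big)\phi_{j,k}.$$
Under any law in $\mathcal P_n$, its coefficients are unbiased and have variance at most $(H^2+1)/n$. By (2),
$$\mathbf R(\widehat f^{\rm lin}_j,B)\le C\big(2^j/n+2^{-2js_*}\big). \tag{4}$$

Next, put $\gamma_n=\sqrt{n/\ln n}$, $\lambda_n=1/\gamma_n$ and
$$\widehat d_{j,k}=\frac1n\sum_{i=1}^nY_i\psi_{j,k}(X_i)\mathbf 1\{|Y_i\psi_{j,k}(X_i)|\le\gamma_n\}.$$
Define $\widehat c_{\tau,k}$ in the same way from $\phi_{\tau,k}$. With $n/2<2^{j_1}\le n$, set
$$\widehat f^{\rm hard}=\sum_k\widehat c_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_k\widehat d_{j,k}\mathbf 1\{|\widehat d_{j,k}|\ge\kappa\lambda_n\}\psi_{j,k}.$$
Up to normalizing constants, this is the estimator of [7] with $n$ in place of $n_\theta$. The inner truncation is due to Delyon and Juditsky [10].

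## 5. Results

### 5.1. Auxiliary results

We say that an admissible ball $B$ satisfies the *dichotomy for $\mathcal C_n$* if there is $c_0>0$ such that, for every $n$, every integer $1\le D\le n^{1/(2s_*+1)}$ and every estimator $\widehat f$,
$$\mathbf R(\widehat f,0)\ge c_0\frac Dn\qquad\text{or}\qquad\mathbf R(\widehat f,B)\ge c_0D^{-2s_*}. \tag{5}$$
The dichotomy for $\mathcal S_n$ implies the dichotomy for $\mathcal P_n$.

**Proposition 1.** *Admissible balls with $p\ge2$ satisfy the dichotomy for $\mathcal S_n$.*

**Proposition 2.** *Admissible balls with $p<2$ and $s\ge1/p+1/4$ satisfy the dichotomy for $\mathcal S_n$.*

**Proposition 3.** *All admissible balls with $p<2$ satisfy the dichotomy for $\mathcal P_n$.*

### 5.2. Main results

**Theorem 1.** *Let $\mathcal C_n=\mathcal P_n$. For every admissible ball $B$ there are constants $c,C>0$ such that the following statements hold for every $n$ and every estimator $\widehat f$ with $\mathbf R(\widehat f,0)<\infty$.*

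*(i) We have $\mathbf R(\widehat f,B)\ge c\,(1+n\mathbf R(\widehat f,0))^{-2s_*}$.*

*(ii) Let $j\ge\tau$ be the least integer with $2^j\ge1+n\mathbf R(\widehat f,0)$. This level does not depend on $B$, and*
$$\mathbf R(\widehat f^{\rm lin}_j,B)\le C\,\mathbf R(\widehat f,B).$$

*(iii) With $v_n=n^{-2s_*/(2s_*+1)}$, the minimax risk over $B$ lies between $cv_n$ and $Cv_n$. Moreover, for any $K>0$,*
$$\mathbf R(\widehat f,B)\le Kv_n\quad\Longrightarrow\quad\mathbf R(\widehat f,0)\ge cK^{-1/(2s_*)}v_n-\frac1n.$$

*The same statements hold with $\mathcal C_n=\mathcal S_n$ for all admissible balls with $p\ge2$ or $s\ge1/p+1/4$.*

For example, the minimax rate over $B^2_{1,r}(H)$ for stationary pairwise independent data is $n^{-3/4}$, whereas the exponent is $4/5$ for independent data.

By (iii), an estimator that is rate optimal on a ball converges no faster at the zero function. Since every ball contains zero, no estimator attains the minimax rates of two balls with different values of $s_*$, even up to logarithmic factors. This applies already to two Hölder balls and stationary data.

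The errors alone cannot cause this loss.

**Theorem 2.** *In addition to the assumptions of Section 2, suppose that the $X_i$ are mutually independent. Let $\kappa$ be a sufficiently large constant, depending only on $H$ and the basis. For every admissible ball $B$ of radius $H$ there is $C>0$ such that, for $n\ge\max(3,2^\tau)$,*
$$\sup_{f\in B}\mathbb E\|\widehat f^{\rm hard}-f\|_2^2\le C\Big(\frac{\ln n}n\Big)^{2s/(2s+1)}.$$

Theorem 2 is in the spirit of Yang [18], who showed that an i.i.d. design largely neutralizes dependence among Gaussian errors.

The laws constructed below depend on $n$, as is usual for minimax bounds. We leave open whether Theorem 1 holds for $\mathcal S_n$ when $p<2$ and $1/p<s<1/p+1/4$, since the laws used for Proposition 3 are not stationary.

## 6. Proofs

In the proofs of the propositions, $L=\lfloor D^{2s_*}\rfloor$, so that $L\ge D^{2s_*}/2$ and $LD\le n$. The number $\varepsilon>0$ is a small constant depending only on $B$. Constants $C$ do not depend on $n$, $D$ or $\varepsilon$.

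We fix a nonzero $C^\infty$ function $\eta$ supported in $[0,1/100]$, with $\int\eta=0$ and $|\eta|,|\eta'|\le1$. The variables $G_i$ are i.i.d. $\mathcal N(0,1/2)$ and independent of everything else. For $x,x'\in\mathbb R^n$, the laws of $(G_i+x_i)_{i\le n}$ and $(G_i+x_i')_{i\le n}$ are at total variation distance at most the Euclidean norm $|x-x'|$.

We often use the following observation. If several pairwise independent sequences are mutually independent, then any sequence whose $i$-th term is a function of their $i$-th terms is pairwise independent.

### 6.1. Two lemmas

Define $\mathcal S_n'$ like $\mathcal S_n$, but require pairwise independence only for $0<|i-i'|<2n$.

**Lemma 1.** *Every law in $\mathcal S_n'$ is at most four times a law in $\mathcal S_n$. Hence the dichotomy for $\mathcal S_n'$ implies the dichotomy for $\mathcal S_n$.*

*Proof.* We use the standard random shift of blocks. Concatenate independent copies of $(X_1,\dots,X_{2n})$ along $\mathbb Z$, and shift by an independent uniform element of $\{1,\dots,2n\}$. The result is strictly stationary. Given the shift, any two terms have the same product law, so the result is also pairwise independent.

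With probability at least $1/2$, the window $\{1,\dots,n\}$ lies in one block, and it then has the law of $(X_1,\dots,X_n)$. Do the same, independently, for the errors. ∎

The next lemma is a two-hypothesis argument of the kind used in [5].

**Lemma 2.** *Let $Z,Z_1,\dots,Z_L$ be i.i.d. Let the data be generated from them by a Markov kernel that is symmetric in $Z_1,\dots,Z_L$. Let $E_l=\{(Z,Z_l)\in\mathcal M\}$ for a measurable set $\mathcal M$. Suppose that:*

- *$\mathbb P(E_l\mid Z)=\varpi$ is a positive constant and $L\varpi\le1/4$;*
- *the law of the data is a mixture of models (1) with laws in $\mathcal C_n$ and $f=0$;*
- *the law of the data given $E_L$ is within $1/4$, in total variation, of a mixture $\mathbb Q$ of models (1) with laws in $\mathcal C_n$, $f\in B$ and $\|f\|_2^2\ge\delta$.*

*Then every estimator satisfies $\mathbf R(\widehat f,0)\ge L\varpi\delta/16$ or $\mathbf R(\widehat f,B)\ge\delta/16$.*

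*Proof.* Let $F=\{\|\widehat f\|_2^2\ge\delta/4\}$. Under $\mathbb Q$, the loss is at least $\delta/4$ outside $F$. So $\mathbb Q(F)\le3/4$ gives $\mathbf R(\widehat f,B)\ge\delta/16$.

Otherwise $\mathbb P(F\mid E_L)\ge1/2$. By symmetry, and because $\mathbb P(E_l\mid E_L)=\varpi$ for $l<L$,
$$\mathbb P(F)\ge L\,\mathbb P\Big((F\cap E_L)\setminus\bigcup_{l<L}E_l\Big)\ge L\varpi\Big(\frac12-L\varpi\Big)\ge\frac{L\varpi}4.$$
At $f=0$ the loss is at least $\delta/4$ on $F$. ∎

Conditioning on $E_L$ does not change the law of $(Z,Z_1,\dots,Z_{L-1})$. In each application we will have $\varpi\ge cD/n$ and $\delta\ge c\varepsilon^2D^{-2s_*}$, which yields (5). A superscript $l$ marks an object built from $Z_l$ instead of $Z$.

### 6.2. Proof of Proposition 1

Here $s_*=s$. Put $t=\varepsilon D^{-s}$ and choose a prime $M\in[16n,32n]$.

*The null model.* Let $Z$ consist of independent variables $U,V$, uniform on $\mathbb Z_M$, and $J_i$, $i\in\mathbb Z$, uniform on $[0,1)$. As in Joffe [16], put $A_i=U+iV\bmod M\in\{0,\dots,M-1\}$. This sequence is strictly stationary, and pairwise independent at lags below $M$. Set
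$$X_i=\frac{A_i+J_i}M,\qquad Y_i=\xi_i=G_i+t\sum_{l=1}^L\cos\frac{2\pi A_i^l}M .$$
The errors are centered, with variance at most $1/2+Lt^2\le1$. Thus the law belongs to $\mathcal S_n'$. The same is true with the errors $\xi_i'$ obtained by omitting the term $l=L$.

*The matching event.* Put $\widetilde V=V$ if $V\ne0$, and $\widetilde V=1$ otherwise. Let $E_l$ be the event that $V^l=k\widetilde V$ for some $k\in\{1,\dots,D\}$. Then $\varpi=D/M$ and $L\varpi\le1/16$.

Given $E_L$, the corresponding $k$ and the phase $b=U^L-kU\in\mathbb Z_M$ are jointly uniform and independent of $(Z,Z_1,\dots,Z_{L-1})$. Put $h(x)=t\cos(2\pi(kx+b/M))$. Unless $V=0$, which has probability at most $1/16$, we have $A_i^L\equiv kA_i+b$, and so
$$Y_i=h(A_i/M)+\xi_i'.$$

*The alternative.* We construct from $h$ a function $f$ such that
$$\sup|f|\le t,\quad |f|_{s,p,r}\le C\varepsilon,\quad\|f\|_2\ge\frac t4,\quad \mathbb E\sum_{i\le n}\big(f(X_i)-h(A_i/M)\big)^2\le C\varepsilon^2. \tag{6}$$
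Note that $\|h\|_2=t/\sqrt2$, and that (3) gives $|h|_{s,p,r}\le CtD^s=C\varepsilon$.

If $s\ge1/2$, take $f=h$. The sum in (6) is at most $n(2\pi tD/M)^2\le C\varepsilon^2D^{2-2s}/n\le C\varepsilon^2$.

If $s<1/2$, put $w=D^{-1}(D/M)^{1/s}\le1/M$. For $0\le a<M$, let $f=h(a/M)$ on $[a/M,(a+1)/M-w]$. On the remaining interval of length $w$, interpolate linearly to the value $h((a+1)/M)$. Then
$$\sup|f-h|\le2\pi tD/M\le0.4\,t,\qquad\|(f-h)'\|_\infty\le4\pi tD/(Mw).$$
Hence $\|f\|_2\ge t/4$, and (3) with $m=1$ gives $|f-h|_{s,p,r}\le Ct(D/M)w^{-s}=C\varepsilon$. Each term of the sum in (6) vanishes outside an event of probability $Mw$. Since $D/M\le D^{-2s}$, the expectation is at most
$$nMw(2\pi tD/M)^2\le Ct^2D(D/M)^{1/s}\le C\varepsilon^2.$$
This proves (6).

For small $\varepsilon$ we have $f\in B$. Given $E_L$, the function $f$ is independent of $(X,\xi')$, so the law $\mathbb Q$ of $(X_i,f(X_i)+\xi_i')_{i\le n}$ is a mixture of the required kind. By conditioning on everything except $(G_i)$, we see that its distance to the law of the data is at most $1/16+C\varepsilon\le1/4$. Lemmas 1 and 2 complete the proof. ∎

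### 6.3. Proof of Proposition 2

Here $s_*\ge3/4$. Put $Q=100D$ and $t=\varepsilon D^{1/2-s_*}$, and choose a prime $M\in[4n/D,8n/D]$. Identify $[0,1)$ with the circle, and divide it into the cells $[k/Q,(k+1)/Q)$.

*The design.* Take the following independent objects:

- $U$ uniform on the circle, and $V$ uniform on $\mathbb Z_M$;
- an $M$-periodic sequence $(J_i)$ whose terms over one period are i.i.d. uniform on $[0,1/M)$;
- a uniform permutation $\pi$ of $\{0,\dots,Q-1\}$, and i.i.d. uniform variables $\rho_0,\dots,\rho_{Q-1}$ on $[0,1)$.

With $\{\cdot\}$ denoting the fractional part, define
$$W_i=\Big\{U+\frac{iV}M+\frac i{MQ}+J_i\Big\},\qquad \Pi\Big(\frac{k+v}Q\Big)=\frac{\pi(k)+\{v+\rho_k\}}Q\quad(0\le v<1).$$
The map $\Pi$ is a measure preserving bijection. It acts as a translation on each of at most $2Q$ arcs that partition the circle.

With probability $1-1/Q$ (the *regular mode*), put $X_i=\Pi(W_i)$. Otherwise (the *exceptional mode*), give each residue class modulo $M$ an independent uniform cell, and draw the $X_i$ independently and uniformly in the cell of their class. Let $Z$ collect all these variables, including the independently chosen mode. The sequence $(X_i)$ is strictly stationary in both modes.

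We check that $(X_i,X_{i'})$ is uniform on $[0,1)^2$ for $0<|i-i'|<2n\le MQ$.

Suppose that $i\not\equiv i'\pmod M$. Then $(i'-i)V/M+J_{i'}$ is uniform on the circle and independent of $(J_i,U)$. Hence $(W_i,W_{i'})$ is uniform, and so is $(X_i,X_{i'})$ in the regular mode. The exceptional mode is immediate.

Suppose that $i\equiv i'\pmod M$. Then $W_{i'}-W_i$ is a nonzero multiple of $1/Q$ modulo 1. In the regular mode, $(X_i,X_{i'})$ is therefore uniform on the pairs of points in different cells. In the exceptional mode, it is uniform on the pairs of points in a common cell. These two sets have areas $1-1/Q$ and $1/Q$, which proves the claim.

*The errors.* Let $h$ be the 1-periodic function equal to $t\eta(Qx)$ on $[0,1)$. Set
$$Y_i=\xi_i=G_i+\sum_{l=1}^Lh(X_i^l),$$
and obtain $\xi_i'$ by omitting $l=L$. We have $\int_0^1h=0$ and $\|h\|_2^2=\varepsilon^2\|\eta\|_2^2D^{-2s_*}/100$. Both error sequences therefore give laws in $\mathcal S_n'$. By (3), every translate of $h$ has seminorm at most $CtQ^{s-1/p}\le C\varepsilon$, so it belongs to $B$ for small $\varepsilon$.

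*The matching event.* Let $E_l=\{V^l=V\}$. Then $\varpi=1/M$ and $L\varpi\le1/4$. From now on, condition on $E_L$. Put
$$x_1=(\Pi^L)^{-1}(0),\qquad x_0=x_1+U-U^L,\qquad f=h(\cdot-\Pi(x_0)).$$
Because of $U^L$, the point $x_0$ is uniform and independent of $(Z,Z_1,\dots,Z_{L-1},J^L)$. Since $\Pi$ preserves measure, $f$ is independent of $(X,\xi')$. Let $\mathbb Q$ be the law of $(X_i,f(X_i)+\xi_i')_{i\le n}$.

Put $w=1/(100Q)$. Consider the event that $Z$ and $Z_L$ are both regular, that $\Pi^L$ is a translation on $[x_1,x_1+w]$, and that $\Pi$ is a translation on $[x_0,x_0+w]$. Its complement has probability at most
$$2/Q+1/100+2Qw\le1/20.$$
On this event, since $h$ is supported in $[0,w]$ modulo 1 and both maps are bijective,
$$f(X_i)=h(W_i-x_0),\qquad h(X_i^L)=h(W_i^L-x_1)=h(W_i-x_0+J_i^L-J_i).$$
Let $\Delta_i=h(W_i-x_0+J_i^L-J_i)-h(W_i-x_0)$. Integrating first over $x_0$ gives
$$\mathbb E\sum_{i\le n}\Delta_i^2\le\frac{n\|h'\|_2^2}{M^2}\le\frac{nt^2Q}{M^2}\le C\varepsilon^2\frac{D^{4-2s_*}}n\le C\varepsilon^2.$$
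The last step uses $4-2s_*\le2s_*+1$.

The conditional law of the data is thus within $1/20+C\varepsilon\le1/4$ of $\mathbb Q$. Lemmas 1 and 2 complete the proof. ∎

### 6.4. Proof of Proposition 3

For $s_*<3/4$, the perturbations $J_i$ in the preceding proof are too large. We instead hide the pattern of the design by shuffling the sample. The following lemma, and the method of its proof, are due to Han and Niles-Weed [13].

**Lemma 3.** *Let $P_1,\dots,P_m$ be probability measures with average $\bar P$, such that $\chi^2(P_i,\bar P)\le\beta\le1/2$ for all $i$. Draw one point from each, independently, and list the points in uniformly random order. The resulting law is within $\sqrt\beta$ of $\bar P^{\otimes m}$ in total variation.*

*Proof.* Let $\Sigma$ be the Gram matrix of the functions $dP_i/d\bar P-1$ in $L^2(\bar P)$. Its rows sum to zero and $\Sigma_{ii}\le\beta$. The divergence $\chi^2$ of the shuffled law from $\bar P^{\otimes m}$ satisfies
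$$1+\chi^2=\operatorname{per}\big((1+\Sigma_{ij})_{i,j}\big)/m!,$$
where $\operatorname{per}$ is the permanent.

Let $z$ be a standard circular complex Gaussian variable. Let $(w_i)$ be an independent circular Gaussian vector with covariance $\Sigma$, so that $\sum w_i=0$. Put $x=m^{-1}\sum|w_i|^2$. Wick's formula and the arithmetic–geometric mean inequality give
$$1+\chi^2=\frac{\mathbb E\prod_i|z+w_i|^2}{m!}\le\frac{\mathbb E(|z|^2+x)^m}{m!}=\mathbb E\sum_{k=0}^m\frac{x^k}{k!}\le\frac1m\sum_i\mathbb Ee^{|w_i|^2}\le\frac1{1-\beta}.$$
The total variation distance is at most $\sqrt{\chi^2}/2\le\sqrt\beta$. ∎

*The labels.* Put $t=\varepsilon D^{1/2-s_*}$. Choose powers of two $Q\in[100D,200D)$ and $M\in[200n/D,400n/D)$. Since $D^2\le n$, we have $M\ge Q$, so there is an additive surjection $\Lambda:\mathbb F_M\to\mathbb F_Q$ between the finite fields. We construct $MQ\ge n$ observations, indexed by $i=(i_1,i_2)\in\mathbb F_Q\times\mathbb F_M$.

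Let $V$ be uniform on $\mathbb F_M$, and let $\pi:\mathbb F_Q\to\{0,\dots,Q-1\}$ be an independent uniform bijection. In the regular mode, of probability $1-1/Q$, put
$$A_i=\pi\big(i_1+\Lambda(Vi_2)\big).$$
Each label is then used exactly $M$ times. In the exceptional mode, put $A_i=\zeta_{i_2}$, where the $\zeta$'s are i.i.d. uniform labels. Let $Z$ collect these variables. This is a variant of universal hashing [6].

For $i\neq i'$ we have $\mathbb P(A_i=A_{i'})=1/Q$. Indeed, if $i_2\ne i_2'$, this holds in each mode. If $i_2=i_2'$, the labels agree exactly in the exceptional mode. The law is also invariant under relabelling, so the $A_i$ are uniform and pairwise independent.

Let
$$S_i=\#\{l\le L:A_i^l=0\},\qquad T_i=\#\{l\le L:A_i^l=1\},$$
and let $S_i',T_i'$ be the same counts over $l<L$. Let $m$ be a most likely value of the binomial variable $S_i'$, and put $\omega=\mathbb P(S_i'=m)$. Chebyshev's inequality gives $\omega\ge c(1+L/Q)^{-1/2}$, so
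$$t/\omega\le C\varepsilon. \tag{7}$$
Define
$$\mu_i=\mathbf 1\{S_i>m\}-\mathbb P(S_i'>m),\qquad\nu_i=\mathbf 1\{S_i>m\}-\mathbf 1\{T_i>m\}.$$
Define $\mu_i',\nu_i'$ by using $S_i',T_i'$ in the indicators. Then $\mathbb E\mu_i=\omega/Q$ and $\mathbb E\nu_i=\mathbb E\mu_i'=\mathbb E\nu_i'=0$.

*The design and the errors.* The density $g_0(y)=1/(2\cosh^2y)$ is centered, has variance $\pi^2/12<1$, and satisfies $|g_0'|\le2g_0$. For $u,v\in[0,1]$, set
$$\Gamma(v,y)=\frac{g_0(y-t\eta(v))}{g_0(y)}-1,\qquad\bar\Gamma(y)=\int_0^1\Gamma(v,y)\,dv,\qquad a_u(v)=\mathbf 1\{v>u\}-(1-u).$$
The functions $\Gamma$ and $\partial_1\Gamma$ are bounded by $Ct$ and integrate to zero against $g_0(y)\,dy$. Also $|a_u|\le1$ and $\int_0^1a_u=0$, and integration by parts gives
$$\int_0^1a_u(v)\,\partial_1\Gamma(u,y)\,du=\Gamma(v,y)-\bar\Gamma(y). \tag{8}$$

Let $e(k)=1,-1,0,0$ for $k\equiv0,1,2,3\pmod4$, respectively. Give each index an independent *mark* $(u_i,\sigma_i)$, uniform on $[0,1]\times\{-1,1\}$. Given the marks and all labels, draw all the $v_i$ and $\xi_i$ independently, with respective densities
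$$1+e(A_i)\sigma_ia_{u_i}(v)\qquad\text{and}\qquad g_0(y)\Big[1+\frac4\omega\big(\mu_i\bar\Gamma(y)+\nu_i\sigma_i\,\partial_1\Gamma(u_i,y)\big)\Big].$$
By (7), these are probability densities for small $\varepsilon$. Draw $\xi_i'$ in the same way from $\mu_i',\nu_i'$, and put
$$X_i=\frac4Q\big(\lfloor A_i/4\rfloor+v_i\big).$$
The data are the first $n$ pairs $(X_i,\xi_i)$ in an independent, uniformly random ordering of the indices.

Fix the marks and the ordering. Then the design is independent of the errors, and each sequence is pairwise independent. Each $X_i$ is uniform, because $e$ sums to zero over a period. Each $\xi_i'$ has density $g_0$, and each $\xi_i$ has density
$$\Big(1-\frac4Q\Big)g_0(y)+\frac4Q\int_0^1g_0(y-t\eta(v))\,dv.$$
This density is centered, and its variance is at most 1 for small $\varepsilon$. Thus, for fixed marks and ordering, both error sequences give laws in $\mathcal P_n$.

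*The matching event.* Let $E_l$ be the event that
$$V^l=V,\qquad\pi\big((\pi^l)^{-1}(0)\big)\equiv0\pmod4,\qquad\pi\big((\pi^l)^{-1}(1)\big)\equiv2\pmod4.$$
Then $\varpi=Q/(16M(Q-1))$ and $L\varpi\le1/4$.

Condition on $E_L$. The label $k_*=\pi((\pi^L)^{-1}(0))$ is uniform on the multiples of 4 and independent of $(Z,Z_1,\dots,Z_{L-1})$. Put
$$f(x)=t\eta\big((Qx-k_*)/4\big).$$
By (3), $f\in B$ for small $\varepsilon$, and $\|f\|_2^2\ge c\varepsilon^2D^{-2s_*}$. The law $\mathbb Q$ of the first $n$ shuffled pairs $(X_i,f(X_i)+\xi_i')$ is a mixture of the kind required in Lemma 2.

*Comparison with $\mathbb Q$.* At a cost of $2/Q\le1/50$ in total variation, we may suppose that $Z$ and $Z_L$ are regular. Condition on $Z,Z_1,\dots,Z_L$ and integrate out the marks. The pairs $(v_i,\xi_i)$ are then independent. By (8), their densities with respect to $dv\,g_0(y)dy$ are
$$q_i=1+\frac4\omega\big(\mu_i\bar\Gamma+e(A_i)\nu_i(\Gamma-\bar\Gamma)\big).$$
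The pairs $(v_i,\xi_i')$ have the analogous densities $q_i'$. By (7),
$$|q_i-1|+|q_i'-1|\le C\varepsilon. \tag{9}$$
Now $A_i^L=0$ if and only if $A_i=k_*$, and then $e(A_i)=1$. Moreover, $A_i^L=1$ implies $e(A_i)=0$. Consequently
$$q_i=q_i'+\frac4\omega\mathbf 1\{A_i=k_*,\ S_i'=m\}\,\Gamma. \tag{10}$$

Let $I=\{i:k_*\le A_i\le k_*+3\}$, a set of size $4M$. For $i\notin I$ we have $q_i=q_i'$ and $f(X_i)=0$. For $i\in I$ we have $X_i=(k_*+4v_i)/Q$ and $f(X_i)=t\eta(v_i)$. It therefore suffices to compare the shuffled lists
$$(v_i,\xi_i)_{i\in I}\qquad\text{and}\qquad(v_i,t\eta(v_i)+\xi_i')_{i\in I}. \tag{11}$$

Let $\bar q$ and $\bar q'$ be the averages of $q_i$ and $q_i'$ over $I$. By (9) and Lemma 3, the shuffled lists $(v_i,\xi_i)_{i\in I}$ and $(v_i,\xi_i')_{i\in I}$ are within $C\varepsilon$ of i.i.d. samples from $\bar q$ and $\bar q'$, respectively. By (10),
$$\bar q'-1=\frac1{4M}\sum_{i\in I}(q_i'-1),\qquad\bar q-\bar q'-\Gamma=\frac1M\sum_{i:A_i=k_*}\frac\Gamma\omega\big(\mathbf 1\{S_i'=m\}-\omega\big).$$
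Given only $(Z,Z_L)$, the terms of each sum are centered, pairwise independent and bounded by $C\varepsilon$. Hence, at every $(v,y)$,
$$\mathbb E(\bar q'-1)^2+\mathbb E(\bar q-1-\Gamma)^2\le C\varepsilon^2/M.$$
Now use $1+\Gamma\ge1/2$, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality. They show that i.i.d. samples of size $4M$ from $\bar q$ and $\bar q'$ are, on average, within $C\varepsilon$ of i.i.d. samples from $1+\Gamma$ and $1$, respectively.

The map $(v,y)\mapsto(v,y+t\eta(v))$ sends the density $1$ to the density $1+\Gamma$. So the two lists in (11) are, on average, within $C\varepsilon$ of the same law. By convexity of total variation, the law of the data given $E_L$ is within $1/50+C\varepsilon\le1/4$ of $\mathbb Q$. Lemma 2 completes the proof. ∎

### 6.5. Proof of Theorem 1

Propositions 1–3 give (5) in all the stated cases. Write $R_0=\mathbf R(\widehat f,0)$ and $R_B=\mathbf R(\widehat f,B)$. Since $0\in B$, we have $R_B\ge R_0$.

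(i) Put $D=\lfloor nR_0/c_0\rfloor+1$. If $D\le n^{1/(2s_*+1)}$, the first alternative in (5) fails, so
$$R_B\ge c_0D^{-2s_*}\ge c(1+nR_0)^{-2s_*}.$$
Otherwise $nR_0\ge c_0\lfloor n^{1/(2s_*+1)}\rfloor$. Then $(nR_0)^{2s_*+1}\ge cn$, and so $R_B\ge R_0\ge c(nR_0)^{-2s_*}$.

(ii) By (4),
$$\mathbf R(\widehat f^{\rm lin}_j,B)\le C\big(1/n+R_0+(1+nR_0)^{-2s_*}\big).$$
The last two terms are at most $CR_B$. So is the first, because either $1/n\le R_0$ or $(1+nR_0)^{-2s_*}\ge4^{-s_*}$.

(iii) The upper bound follows from (4) with $2^j\asymp n^{1/(2s_*+1)}$. For the lower bound, either $R_0\ge v_n$, or (i) gives $R_B\ge c(2nv_n)^{-2s_*}=c4^{-s_*}v_n$. The final implication is a rearrangement of (i), since $v_n^{-1/(2s_*)}=nv_n$. ∎

### 6.6. Proof of Theorem 2

Fix $\tau\le j\le j_1$ and $k$, and write $d=d_{j,k}$ and $\widehat d=\widehat d_{j,k}$. Let $\xi$ denote the whole error sequence. Decompose
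$$\widehat d-d=\big(\widehat d-\mathbb E(\widehat d\mid\xi)\big)+\big(\mathbb E(\widehat d\mid\xi)-\mathbb E\widehat d\,\big)+\big(\mathbb E\widehat d-d\big)=F_1+F_2+F_3.$$

*Upper bound for $F_3$.* For large $\kappa$,
$$|F_3|\le\mathbb E\big(Y_1^2\psi_{j,k}^2(X_1)\big)/\gamma_n\le(H^2+1)\lambda_n\le\kappa\lambda_n/8.$$

*Upper bound for $F_2$.* The conditional mean of the $i$-th truncated term depends only on $\xi_i$. Its absolute value is at most $(H+|\xi_i|)\|\psi_{j,k}\|_1\le C2^{-j/2}(H+|\xi_i|)$. Pairwise independence gives $\mathbb EF_2^2\le C2^{-j}/n$.

*Upper bound for $F_1$.* Given $\xi$, the truncated terms are independent. Hence $\mathbb E(F_1^2\mid\xi)\le\Omega_j/n$, where
$$\Omega_j=\frac Cn\sum_{i=1}^n\min\big((H+|\xi_i|)^2,\,2^{-j}\gamma_n^2\big).$$
We have $\mathbb E\Omega_j\le v$ for a constant $v>0$. By pairwise independence, $\operatorname{Var}\Omega_j\le C2^{-j}\gamma_n^2/n\le C2^{-j}$. Therefore
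$$\mathbb E\big(\Omega_j\mathbf 1\{\Omega_j>2v\}\big)\le2\operatorname{Var}(\Omega_j)/v\le C2^{-j}.$$
On $\{\Omega_j\le2v\}$, Bernstein's inequality gives, for large $\kappa$,
$$\mathbb P\big(|F_1|>\kappa\lambda_n/8\mid\xi\big)\le2\exp\Big(-\frac{\kappa^2\ln n}{64(4v+\kappa/6)}\Big)\le2n^{-3}.$$
Since $|F_1|\le2\gamma_n$ and $2^j\le n$, it follows that $\mathbb E(F_1^2\mathbf 1\{|F_1|>\kappa\lambda_n/8\})\le C2^{-j}/n$.

*Conclusion.* If $|\widehat d-d|>\kappa\lambda_n/2$, then $\max(|F_1|,|F_2|)$ exceeds $\kappa\lambda_n/8$ and is at least $|\widehat d-d|/3$. Hence
$$\mathbb E\big((\widehat d-d)^2\mathbf 1\{|\widehat d-d|>\kappa\lambda_n/2\}\big)\le C2^{-j}/n. \tag{12}$$
For any $T>0$, a case distinction gives
$$\big(\widehat d\,\mathbf 1\{|\widehat d|\ge T\}-d\big)^2\le3\min(d^2,T^2)+9(\widehat d-d)^2\mathbf 1\{|\widehat d-d|>T/2\}.$$
Each $\widehat c_{\tau,k}$ has variance at most $C/n$ and bias at most $C\lambda_n$. Taking $T=\kappa\lambda_n$ and using (2) and (12), we obtain
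$$\mathbb E\|\widehat f^{\rm hard}-f\|_2^2\le C\frac{\ln n}n+Cn^{-2s_*}+C\sum_{j\ge\tau}\min\big(2^j\lambda_n^2,\ \lambda_n^{2-q}2^{-jqs_*}\big).$$
Since $1+qs_*=q(s+1/2)$, splitting the sum at $2^j\asymp\lambda_n^{-2/(2s+1)}$ bounds it by $C\lambda_n^{4s/(2s+1)}$. Finally, $2s_*\ge2s/(2s+1)$ for every admissible ball. This proves Theorem 2. ∎
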